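\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{On the spherical convexity of quadratic functions:\\ a short proof by invariant planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the theorems of Ferreira and N\'emeth that determine the spherically convex quadratic functions for the Lorentz cone and for the positive orthant. Both follow from one observation: two orthonormal vectors of the cone span an invariant plane of the matrix of the function.
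\end{abstract}

\section{Introduction}

In this paper we simplify the characterization of the symmetric matrices $A$ for which $f(x)=\lng Ax,x\rng$ is convex along the great circle arcs lying inside a Lorentz cone. Ferreira and N\'emeth \cite{FN} were led to this question by complementarity problems, whose solvability can be tested by minimizing such a function over the unit vectors of a cone. Their main theorem \cite[Theorem~2]{FN} states that these matrices are exactly
\[
A=\diag(a,\lambda I_{n-1}),\qquad \lambda\ge a.
\]
For the positive orthant they showed that only the multiples of the identity occur \cite[Theorem~1]{FN}. Later papers deal with spherical quasi-convexity \cite{FNX1,FNX2}, with the hyperbolic space \cite{FNZ} and with non-homogeneous quadratic functions \cite{BN}. The convexity of $f$ near its minimizer also appears in the analysis of eigenvalue algorithms; see \cite{AV,SC}.

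The only earlier proof of the main theorem known to us is the original one. It shows that $A$ is block diagonal, diagonalizes the lower block by the spectral theorem, and transfers the problem to the new coordinates. It then compares the eigenvalues two at a time by means of a trigonometric family of test vectors. The converse rests on two lemmas about dual cones and the Lorentz cone, and the orthant requires a separate computation.

Our goal is to replace these steps by a single lemma, valid for every proper cone. If $f$ is spherically convex and $x,y$ are orthonormal vectors of the cone, then each of them minimizes $f$ among the unit vectors orthogonal to the other. Consequently their span is invariant under $A$, and $x-y$ is an eigenvector. In the Lorentz cone every direction orthogonal to the axis is the direction of such a difference, which gives the form of $A$ with no diagonalization and no comparison of eigenvalues by test vectors. The converse is Bessel's inequality. We share with \cite{FN} the second derivative test and the idea of applying it twice to an orthogonal pair; Remark~\ref{re:credit} gives the details. No result of \cite{FN} is assumed.

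The paper has the following structure. Section~\ref{sec:not} fixes the notation. Section~\ref{sec:gen} proves the second derivative test and the lemma. The orthant is treated in Section~\ref{sec:orth}, and the main theorem is proved in Section~\ref{sec:lor}, where we also deduce a version for all superdual cones. Section~\ref{sec:fin} contains some closing comments.

\section{Notations and basic results}\label{sec:not}

In this section we collect the definitions and one identity. We work in $\R^n$, $n\ge2$, with the usual inner product, the canonical basis $e^1,\dots,e^n$ and the unit sphere $\SP$. Throughout, $A=(a_{ij})\in\R^{n\times n}$ is symmetric and
\[
f(x):=\lng Ax,x\rng,\qquad x\in\R^n.
\]
By $\cK$ we denote a {\it proper cone}, that is, a closed, convex and pointed cone with interior points, and we put $\cC:=\inte(\cK)\cap\SP$. Since $\cK$ is the closure of its interior, $\cK\cap\SP$ is the closure of $\cC$.

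A {\it geodesic}, parametrized by arc length, is a curve
\begin{equation}\label{eq:geo}
\gamma(t)=(\cos t)\,y+(\sin t)\,x,\qquad x,y\in\SP,\quad x\perp y,
\end{equation}
and its segments of length at most $\pi$ are called {\it minimal}. We say that $f$ is {\it spherically convex} on $\cC$ if $f\circ\gamma$ is convex for each minimal geodesic segment $\gamma$ contained in $\cC$. The vectors $\gamma(t)$ and $\gamma'(t)$ are orthonormal for every $t$, and $\gamma''=-\gamma$. Hence the product rule gives
\begin{equation}\label{eq:second}
(f\circ\gamma)''=2\lng A\gamma',\gamma'\rng+2\lng A\gamma,\gamma''\rng=2\left[f(\gamma')-f(\gamma)\right].
\end{equation}

\section{Quadratic functions on general spherically convex sets}\label{sec:gen}

In this section the proper cone $\cK$ is arbitrary. We begin with the second derivative test. It is \cite[Proposition~3]{FN}, obtained there from results of \cite{FIN}, and we prove it directly.

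\begin{proposition}\label{pr:test}
The function $f$ is spherically convex on $\cC$ if and only if
\begin{equation}\label{eq:test}
f(y)\le f(x)\qquad\text{for all } y\in\cK\cap\SP \text{ and } x\in\SP \text{ with } x\perp y.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:second}, condition \eqref{eq:test} implies spherical convexity. Conversely, let $f$ be spherically convex. If $y\in\cC$, then the geodesic \eqref{eq:geo} stays in $\cC$ for small $|t|$, and \eqref{eq:second} at $t=0$ gives $f(y)\le f(x)$. For a general $y\in\cK\cap\SP$, take $y^k\in\cC$ tending to $y$. Apply the previous case to $y^k$ and the normalization of $x-\lng x,y^k\rng y^k$, which tends to $x$, and pass to the limit.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{le:plane}
Let $f$ be spherically convex on $\cC$, and let $x,y\in\cK\cap\SP$ be orthogonal. Then there are $\mu,\beta\in\R$ such that
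\[
Ax=\mu x+\beta y,\qquad Ay=\beta x+\mu y.
\]
In particular, $x-y$ is an eigenvector of $A$.
\end{lemma}

\begin{proof}
Both vectors lie in $\cK$, so \eqref{eq:test} applies in both orders and gives $f(x)=f(y)=:\mu$. Now \eqref{eq:test} says that $x$ minimizes $f$ among the unit vectors orthogonal to $y$. Thus, for each unit vector $z$ orthogonal to $x$ and $y$, the function $t\mapsto f((\cos t)x+(\sin t)z)$ has a minimum at $0$, and its derivative there, $2\lng Ax,z\rng$, vanishes. Hence $Ax$ lies in the span of $x$ and $y$, that is, $Ax=\mu x+\beta y$ with $\beta:=\lng Ax,y\rng=\lng Ay,x\rng$. Exchanging $x$ and $y$ gives the second equality, and subtracting gives $A(x-y)=(\mu-\beta)(x-y)$.
\end{proof}

\section{Quadratic functions on the spherical positive orthant}\label{sec:orth}

In this section we recover \cite[Theorem~1]{FN} by applying Lemma~\ref{le:plane} to the canonical basis.

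\begin{theorem}\label{th:orth}
Let $n\ge3$ and let $\cK=\R^n_+$ be the nonnegative orthant. Then $f$ is spherically convex on $\cC$ if and only if $A=\lambda I_n$ for some $\lambda\in\R$.
\end{theorem}

\begin{proof}
If $A=\lambda I_n$, then $f$ is constant on $\SP$, hence spherically convex. Conversely, let $f$ be spherically convex. For distinct $i,j,k$, Lemma~\ref{le:plane} with $x=e^i$ and $y=e^j$ gives $a_{ii}=a_{jj}$ and $a_{ki}=0$. Since $n\ge3$, any two distinct indices can be completed to such a triple, so $A=a_{11}I_n$.
\end{proof}

\begin{remark}
The hypothesis $n\ge3$ is absent from the statement in \cite{FN}, although the proof there uses three indices. It is necessary: for $n=2$, the function $f(x)=-2x_1x_2$ satisfies $f(\cos t,\sin t)=-\sin 2t$, which is convex on $(0,\pi/2)$.
\end{remark}

\section{Quadratic functions on the spherical Lorentz set}\label{sec:lor}

In this section we prove the main theorem, \cite[Theorem~2]{FN}. It concerns the {\it Lorentz cone}
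\[
\cL:=\Big\{x\in\R^n~:~x_1\ge\sqrt{x_2^2+\dots+x_n^2}\Big\}=\big\{x\in\R^n~:~\sqrt2\,x_1\ge\|x\|\big\}.
\]

\begin{theorem}\label{th:lor}
The function $f$ is spherically convex on $\inte(\cL)\cap\SP$ if and only if $A=\diag(a,\lambda I_{n-1})$ for some real numbers $\lambda\ge a$.
\end{theorem}

\begin{proof}
Let $f$ be spherically convex, and let $u$ be any unit vector orthogonal to $e^1$. The vectors $(e^1+u)/\sqrt2$ and $(e^1-u)/\sqrt2$ are orthonormal and lie in $\cL$. By Lemma~\ref{le:plane}, their difference $\sqrt2\,u$ is an eigenvector of $A$. Thus all nonzero vectors orthogonal to $e^1$ are eigenvectors. They share one eigenvalue $\lambda$, because a sum of two eigenvectors with different eigenvalues is not an eigenvector. Since $A$ is symmetric, $A=\diag(a,\lambda I_{n-1})$ with $a=a_{11}$, and \eqref{eq:test} gives $a=f(e^1)\le f(e^2)=\lambda$.

Conversely, let $A=\diag(a,\lambda I_{n-1})$ with $\lambda\ge a$, so that $f(x)=\lambda-(\lambda-a)x_1^2$ on $\SP$. If $y\in\cL\cap\SP$ and $x\in\SP$ are orthogonal, then Bessel's inequality for $e^1$ and the definition of $\cL$ give
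\[
x_1^2+y_1^2\le1\le2y_1^2.
\]
Hence $x_1^2\le y_1^2$, so $f(y)\le f(x)$, and $f$ is spherically convex by Proposition~\ref{pr:test}.
\end{proof}

\begin{remark}\label{re:credit}
The equality $f(x)=f(y)$ that opens the proof of Lemma~\ref{le:plane} is \cite[Proposition~5(i)]{FN}. In that paper it is applied to $(e^1\pm e^i)/\sqrt2$ to obtain $a_{1i}=0$. The limit taken there along the trigonometric test vectors can be read, in hindsight, as a first order condition for a particular pair, written in an eigenbasis. Differentiating a quadratic form at a constrained minimizer is the classical argument behind Rayleigh's principle. What we add is that this argument applies to every orthonormal pair of the cone and yields an invariant plane. The eigenvectors are then an output of the proof, and no eigenbasis has to be chosen beforehand.
\end{remark}

We end with a consequence, which plays no part in the proofs above. Let $\cK^*:=\{x:\lng x,y\rng\ge0\text{ for all }y\in\cK\}$, and call $\cK$ {\it superdual} if $\cK^*\subset\cK$. For $v\in\SP$ put $\cL_v:=\{x:\sqrt2\,\lng v,x\rng\ge\|x\|\}$. This cone is an orthogonal image of the self-dual cone $\cL$, so $\cL_v^*=\cL_v$.

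\begin{corollary}\label{co:super}
Let $\cK$ be a superdual proper cone, and suppose that $A$ is not a multiple of $I_n$. Then $f$ is spherically convex on $\cC$ if and only if $\cK=\cL_v$ and $A=\lambda I_n-(\lambda-a)vv^T$ for some $v\in\SP$ and $\lambda>a$.
\end{corollary}

\begin{proof}
Orthogonal maps preserve minimal geodesics, so Theorem~\ref{th:lor} settles the case $\cK=\cL_v$. It remains to show that spherical convexity forces $\cK$ to have this form. Subtracting a multiple of $I_n$ from $A$ changes $f$ on $\SP$ by a constant. We may therefore assume that $A\ne0$ is positive semidefinite and that $Av=0$ for some $v\in\SP$.

Let $y\in\cC\setminus\ker A$, so that $f(y)>0$, and put $s=\lng v,y\rng$. The vector $v-sy$ is orthogonal to $y$ and has squared norm $1-s^2$. By \eqref{eq:test} and homogeneity (compare \cite[Corollary~1]{BN}),
\[
(1-s^2)f(y)\le f(v-sy)=s^2f(y).
\]
Thus $\lng v,y\rng^2\ge1/2$. As $\ker A$ is a proper subspace, this extends by continuity to all $y\in\cC$. Since $\cC$ is connected, $\lng v,y\rng$ has constant sign on $\cC$. Replacing $v$ by $-v$ if necessary, we get $\cK\subset\cL_v$. Taking duals gives $\cL_v=\cL_v^*\subset\cK^*\subset\cK$, so $\cK=\cL_v$.
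\end{proof}

\section{Final remarks}\label{sec:fin}

Theorems~\ref{th:orth} and~\ref{th:lor} have the same cause: each orthonormal pair of the cone supplies an invariant plane, and both cones have enough such pairs to determine the form of $A$. By Corollary~\ref{co:super}, the rotated Lorentz cones are the only self-dual cones that carry a nonconstant spherically convex quadratic form. The quadrant $\R^2_+$ is one of them, which explains the restriction on $n$ in Theorem~\ref{th:orth}. For cones containing no orthonormal pair, such as circular cones narrower than $\cL$, Lemma~\ref{le:plane} gives no information.

\begin{thebibliography}{9}

\bibitem{AV}
F. Alimisis and B. Vandereycken, {\it Geodesic convexity of the symmetric eigenvalue problem and convergence of steepest descent}, J. Optim. Theory Appl., 203 (2024), pp.~920--959.

\bibitem{BN}
R. Bolton and S. Z. N\'emeth, {\it Why study the spherical convexity of non-homogeneous quadratic functions, and what makes it surprising?}, arXiv:2406.04205 (2024).

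\bibitem{FIN}
O. P. Ferreira, A. N. Iusem, and S. Z. N\'emeth, {\it Concepts and techniques of optimization on the sphere}, TOP, 22 (2014), pp.~1148--1170.

\bibitem{FN}
O. P. Ferreira and S. Z. N\'emeth, {\it On the spherical convexity of quadratic functions}, arXiv:1704.07665 (2017).

\bibitem{FNX1}
O. P. Ferreira, S. Z. N\'emeth, and L. Xiao, {\it On the spherical quasi-convexity of quadratic functions}, arXiv:1804.02907 (2018).

\bibitem{FNX2}
O. P. Ferreira, S. Z. N\'emeth, and L. Xiao, {\it On the spherical quasi-convexity of quadratic functions on spherical self-dual convex sets}, arXiv:1905.06891 (2019).

\bibitem{FNZ}
O. P. Ferreira, S. Z. N\'emeth, and J. Zhu, {\it Convexity of sets and quadratic functions on the hyperbolic space}, arXiv:2110.06514 (2021).

\bibitem{SC}
N. Shao and W. Chen, {\it Riemannian acceleration with preconditioning for symmetric eigenvalue problems}, arXiv:2309.05143 (2023).

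\end{thebibliography}

\end{document}
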